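# The Whole Solution Path over the Growing Spectrahedron at the Price of One Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a smooth convex function over the positive semidefinite matrices of trace at most $t$, for all $t$ at once. Giesen, Jaggi and Laue compute an $\varepsilon$-approximate solution path in time $\tilde O(N/\varepsilon^{5/2})$, where $N$ is the input size. Later bounds on the path complexity give $\tilde O(N/\varepsilon^{2})$. We compute the whole path in time $\tilde O(N/\varepsilon^{7/5})$, or alternatively in time $\tilde O(N/\varepsilon+\varepsilon^{-O(1)})$. This is below the bound $\tilde O(N/\varepsilon^{3/2})$ that Hazan's algorithm has for a *single* value of $t$. The path has $O(1/\sqrt\varepsilon)$ linear pieces and is built from $O(1/\varepsilon)$ rank-one matrices *in total*. Both counts are optimal. The results apply to nuclear norm regularized matrix completion without any assumption on the rank or on the observation pattern.

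## 1 Introduction

We give an algorithm that approximates the entire solution path of a trace-constrained semidefinite program. It solves a smoothed, penalized problem at adaptively chosen penalties $\lambda$ and interpolates between the solutions. Its analysis rests on a trade-off. Penalties of order $\lambda$ require only $O(\sqrt{\lambda/\varepsilon})$ solutions, and each of these has numerical rank $O(1/\lambda)$. So solutions of high rank are needed only rarely. We design a solver that benefits from the rank bound and takes $\tilde O(1/\sqrt{\lambda\varepsilon})$ cheap steps. The number of solutions times the number of steps is then $\tilde O(1/\varepsilon)$ at every scale of $\lambda$.

**Motivation.** The main example is the completion of a matrix $M$ whose entries are known only on an index set $\Omega_0$,
$$\min_{\|X\|_*\le t/2}\ \frac12\sum_{(i,j)\in\Omega_0}(X_{ij}-M_{ij})^2. \tag{1}$$
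The parameter $t$ is usually selected by validation, so solutions are needed over its whole range. It is natural to ask whether this must cost more time or space than a single solution.

**Related Work.** Giesen, Jaggi and Laue [11, Theorem 3] show that $O(1/\varepsilon)$ solutions cover the parameter range. They compute each one with Hazan's algorithm [14], using $O(1/\varepsilon)$ rank-one matrices and time $\tilde O(N/\varepsilon^{3/2})$. For the penalized formulation, Giesen, Mueller, Laue and Swiercy [12] reduce the number of solutions to $O(1/\sqrt\varepsilon)$; see also [22,23]. Together with Hazan's algorithm this gives $O(\varepsilon^{-3/2})$ rank-one matrices and time $\tilde O(N/\varepsilon^2)$, the best bounds for the whole path that we know of. Faster methods exist under growth conditions [2,10], or for smooth and strongly convex parametric problems [21]. We assume neither.

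Our contributions are the bounds on the total rank and on the running time. The bound $O(1/\sqrt\varepsilon)$ on the number of pieces is the analogue of [12], and we obtain it by bisection as in the sandwich algorithm [25].

The solver combines several known ideas. Entropy smoothing is due to Nesterov [24]. The iteration has the form of Li's ANITA [20], a loopless relative of Katyusha [1]. We run it on the dual problem, with the conjugate Bregman step of Lan and Zhou [18]. Normalized Gaussian sketches of the matrix exponential appear in [3,6], and variance reduction for matrix exponentials appears in [19]. We reduce the bias by multilevel randomization [4]. The evaluation of matrix functions through small sketches follows [7,8].

**Notation.** We write $\mathbb S^{n\times n}$ for the symmetric matrices and $A\bullet B=\mathrm{Tr}(A^TB)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $L_q$ norm of a random matrix $A$ is $(\mathbb E\|A\|_F^q)^{1/q}$. The symbol $\tilde O$ hides powers of $\log(n/\varepsilon)$. Real arithmetic, elementary functions and drawing a random number have unit cost.

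## 2 Smoothed optimization over the spectrahedron

Let $\mathcal S_t=\{X\in\mathbb S^{n\times n}: X\succeq0,\ \mathrm{Tr}X\le t\}$. We study the problem
$$v(t)=\min_{X\in\mathcal S_t}f(X) \tag{2}$$
under three assumptions.

- **(A1)** The function $f:\mathbb S^{n\times n}\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm.
- **(A2)** It has an unconstrained minimizer $X^*\in\mathcal S_T$. The bounds $L$ and $T$ are known.
- **(A3)** It depends only on the entries in a symmetric index set $\Omega$. From these entries, $\nabla f$ can be computed in time $O(N)$, where $N=|\Omega|+n$.

Assumptions (A2) and (A3) correspond to those of [11], where $T$ is called $t_{\max}$. Assumption (A1) is stronger than the curvature bound used there, but it holds for Problem (1) with a constant of the same order.

We replace $f(X)$ by $f(TX)/(LT^2)$ and so assume $L=T=1$. In the original units, $1/\varepsilon$ stands for $LT^2/\varepsilon$ in all our bounds, and there are no other hidden dependencies on $f$. We take $\varepsilon\le1/2$, and in the analysis $f(X^*)=0$. Since $v(t)=v(1)$ for $t\ge1$, we consider $t\in[0,1]$. The set $\mathcal S_1$ has Frobenius diameter at most $\sqrt2$, so $\|\nabla f\|_F\le\sqrt2$ on it.

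For any symmetric $X$, the duality gap and the Wolfe dual value are
$$g_t(X)=\max_{X'\in\mathcal S_t}\nabla f(X)\bullet(X-X'),\qquad \omega_t(X)=f(X)-g_t(X).$$
By convexity $\omega_t(X)\le v(t)$, even if $X\notin\mathcal S_t$. Let $f^*$ be the convex conjugate of $f$. Then
$$B(Y,U):=f^*(Y)+f(U)-Y\bullet U\ \ge\ \tfrac12\|Y-\nabla f(U)\|_F^2, \tag{3}$$
as one sees by inserting $U+Y-\nabla f(U)$ into the supremum that defines $f^*(Y)$. Note that $B(\nabla f(X),U)=f(U)-f(X)-\nabla f(X)\bullet(U-X)$.

Throughout, $\lambda\in(\varepsilon/8,2]$, $C$ is a sufficiently large absolute constant, and
$$\mu=\frac{\varepsilon}{C\log(n/\varepsilon)},\qquad \eta=\mu\log(n+1)\le\frac\varepsilon C,\qquad \delta=\frac{\varepsilon^2}{1000},\qquad \beta=\mu^6,\qquad \zeta=\beta^3 .$$
The constants in our error estimates do not depend on $C$. Since $e^{-\lambda/(4\mu)}\le(\varepsilon/n)^{C/32}$, we may assume
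$$n\,e^{-\lambda/(4\mu)}\le\mu^2\zeta. \tag{4}$$

For $X\in\mathcal S_1$, let $\mathrm{Ent}(X)\in[0,\log(n+1)]$ be the von Neumann entropy of $\mathrm{diag}(X,1-\mathrm{Tr}X)$. Let $X_\lambda$ be the unique minimizer over $\mathcal S_1$ of
$$P_\lambda(X)=f(X)+\lambda\,\mathrm{Tr}X-\mu\,\mathrm{Ent}(X),$$
and put $Y_\lambda=\nabla f(X_\lambda)$ and $t_\lambda=\mathrm{Tr}X_\lambda$. Suppressing $\lambda$ in the notation, define
$$M(Y)=\mathrm{diag}\big(-(Y+\lambda I)/\mu,\ 0\big),\qquad h(Y)=\mu\log\mathrm{Tr}\,e^{M(Y)},\qquad \rho(Y)=\frac{e^{M(Y)}}{\mathrm{Tr}\,e^{M(Y)}} .$$
Let $Z(Y)$ be the upper left $n\times n$ block of $\rho(Y)$. The following facts are standard [24]. The value $h(Y)$ is the maximum of $\mu\,\mathrm{Ent}(X)-(Y+\lambda I)\bullet X$ over $\mathcal S_1$. The unique maximizer is $Z(Y)=-\nabla h(Y)$, and
$$\|Z(Y)-Z(Y')\|_*\le\|Y-Y'\|/\mu. \tag{5}$$
The dual objective is $D=f^*+h$, and we write $\Delta(Y)=D(Y)-D(Y_\lambda)$.

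**Lemma 1.** *We have $X_\lambda=Z(Y_\lambda)$, and the following hold.*

*(a) $f(X_\lambda)\le\lambda+\eta$ and $\|Y_\lambda\|_F\le2\sqrt\lambda$.*

*(b) $g_t(X_\lambda)\le\eta+\lambda(t-t_\lambda)$ for all $t\in[0,1]$.*

*(c) $0\le(Y_\lambda-Y_{\lambda'})\bullet(X_\lambda-X_{\lambda'})\le(\lambda-\lambda')(t_{\lambda'}-t_\lambda)$. In particular, $t_\lambda$ is non-increasing.*

*(d) $\Delta(Y)\ge\frac12\|Y-Y_\lambda\|_F^2$ and $\Delta(0)\le2\lambda$.*

*Proof.* The optimality condition for $X_\lambda$ reads
$$(Y_\lambda+\lambda I)\bullet(X_\lambda-X)\le\mu\big(\mathrm{Ent}(X_\lambda)-\mathrm{Ent}(X)\big)\quad\text{for all }X\in\mathcal S_1 .$$
This gives $X_\lambda=Z(Y_\lambda)$ and (b). Adding the conditions for $\lambda$ and $\lambda'$ gives the upper bound in (c), and the lower bound is monotonicity of $\nabla f$.

Next, $P_\lambda(X_\lambda)\le P_\lambda(X^*)\le\lambda$, so $f(X_\lambda)\le\lambda+\eta\le2\lambda$. Inequality (3) with $Y=0$ completes (a).

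For (d), observe that
$$\Delta(Y)=B(Y,X_\lambda)+\big[h(Y)-h(Y_\lambda)+X_\lambda\bullet(Y-Y_\lambda)\big],$$
where the bracket is non-negative by convexity of $h$. Finally, $D(0)=h(0)\le\eta$ and $D(Y_\lambda)=-P_\lambda(X_\lambda)\ge-\lambda$. □

By (a), the matrix $Y_\lambda$ has at most $16/\lambda$ eigenvalues below $-\lambda/2$. By (4), its other eigenvalues contribute almost nothing to $X_\lambda$. This motivates the following definition.

**Definition 1.** *A* node *for $\lambda$ is a matrix $X\in\mathcal S_1$ with $\|X-X_\lambda\|_*\le\delta$, given as $X=WW^T$, where $W$ has $O(1/\lambda)$ columns.*

## 3 A variance reduced solver

Call a symmetric matrix $Y$ *admissible* if it is supported on $\Omega$ and $\|Y\|_F\le18\sqrt\lambda$. We use two subroutines, which are implemented in Section 4. On an admissible input, each meets its specification with probability at least $1-\zeta$.

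- Root$(Y)$ returns a procedure for multiplying vectors by a matrix $\tilde A$ such that $\|c\tilde A-\rho(Y)^{1/2}\|_F\le\zeta$ for some unknown $c>0$.
- Factor$(Y)$ returns a matrix $W$ with $O(1/\lambda)$ columns such that $WW^T\in\mathcal S_1$ and $\|WW^T-Z(Y)\|_*\le\zeta$.

Factor is expensive. We therefore call it at a reference point $\bar Y$ that changes rarely, and we estimate $Z(Y)-Z(\bar Y)$ from a few random vectors.

Let $W=\mathrm{Factor}(\bar Y)$, and let $\tilde A$ and $\tilde A'$ come from Root$(Y)$ and Root$(\bar Y)$. For $j\ge0$ let $m_j=32\cdot2^j$, and let $\Gamma_j$ be independent $(n+1)\times m_j$ matrices with independent $\mathcal N(0,1/m_j)$ entries. Put
$$\Phi(A,\Gamma)=\frac{(A\Gamma)(A\Gamma)^T}{\|A\Gamma\|_F^2},\qquad F_j=\Phi(\tilde A,\Gamma_j)-\Phi(\tilde A',\Gamma_j),$$
where $0/0=0$. Let $J=\lceil3\log_2(1/\beta)\rceil$, and draw an index $j\ge1$ with probability $2^{-j}$. Our estimate of $Z(Y)$ is
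$$G=WW^T+\Big[F_0+\mathbf 1_{j\le J}\,2^j(F_j-F_{j-1})\Big]_{n\times n}, \tag{6}$$
where the subscript denotes the upper left block. In expectation, only $O(J)$ products with $\tilde A$ and $\tilde A'$ are needed.

**Lemma 2.** *Suppose that the three subroutine calls succeed, and let $b=h(\bar Y)-h(Y)+Z(Y)\bullet(\bar Y-Y)$. With $\sigma\ge1$ a sufficiently large absolute multiple of $J$,*
$$\|\mathbb E\,G-Z(Y)\|_F\le\beta,\qquad \mathbb E\|G-Z(Y)\|_F^2\le\sigma b/\mu+\beta. \tag{7}$$

*Proof.* Let $A=\rho(Y)^{1/2}$, $\bar A=\rho(\bar Y)^{1/2}$ and $d=\|A-\bar A\|_F$. Both $A$ and $\bar A$ have Frobenius norm one.

We first recall why $d^2\le b/\mu$ (cf. [5]). Let $(p_i,u_i)$ and $(q_k,\bar u_k)$ be the eigenpairs of $\rho(Y)$ and $\rho(\bar Y)$, and let $w_{ik}=(u_i^T\bar u_k)^2$. Using $\log x\ge2(1-x^{-1/2})$, we get
$$\frac b\mu=\rho(Y)\bullet\big(\log\rho(Y)-\log\rho(\bar Y)\big)=\sum_{i,k}w_{ik}\,p_i\log\frac{p_i}{q_k}\ge2-2A\bullet\bar A=d^2 .$$

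Now fix $\Gamma=\Gamma_j$ and $m=m_j$. Put $s=\|A\Gamma\|_F^2$ and $R=A\Gamma\Gamma^TA-sA^2$, and define $\bar s$ and $\bar R$ in the same way from $\bar A$. Then
$$\Phi(A,\Gamma)-\Phi(\bar A,\Gamma)-(A^2-\bar A^2)=\frac{R-\bar R}{s}+\frac{(\bar s-s)\bar R}{s\bar s}. \tag{8}$$
The matrix $R-\bar R$ is an average of $m$ independent centered terms, each determined by a standard Gaussian vector $x$. The Frobenius norm of such a term is at most
$$2\|(A-\bar A)x\|\,(\|Ax\|+\|\bar Ax\|)+2d\,\|\bar Ax\|^2 .$$
Hence $R-\bar R$ has $L_2$ norm $O(d/\sqrt m)$. In the same way, $\bar R$ has $L_2$ norm $O(1/\sqrt m)$, and $\bar s-s$ has $L_2$ norm $O(d)$.

The $L_8$ norm of a Gaussian polynomial of degree two is at most a constant times its $L_2$ norm [16, Chapter 5]. By Minkowski's inequality this extends to matrices of such polynomials. So the three bounds also hold in $L_8$. Moreover, $s$ is a convex combination of variables distributed as $\chi_m^2/m$. Since $m\ge32$, Jensen's inequality gives
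$$\mathbb E\,s^{-8}\le\prod_{i=1}^8\frac m{m-2i}\le2^8,$$
and the same holds for $\bar s$. By Hölder's inequality, (8) has $L_2$ norm $O(d/\sqrt m)$.

Replacing $A$ by $\tilde A$ changes $\Phi(A,\Gamma)$ by at most $4\|(c\tilde A-A)\Gamma\|_F/\sqrt s$, which has $L_2$ norm $O(\zeta)$. The same is true for $\bar A$. Therefore $F_j=A^2-\bar A^2+E_j$, where $E_j$ has $L_2$ norm $O(d\,2^{-j/2}+\zeta)$, and
$$G-Z(Y)=\big(WW^T-Z(\bar Y)\big)+\Big[E_0+\mathbf 1_{j\le J}\,2^j(E_j-E_{j-1})\Big]_{n\times n}.$$
The expectation of the bracket telescopes to $\mathbb E\,E_J$. So the bias is $O(2^{-J/2}+\zeta)$, which is at most $\beta$. The second moment is
$$O\Big(\sum_{j=0}^J2^j\big(d^22^{-j}+\zeta^2\big)\Big)=O(Jd^2+\beta^3),$$
which proves (7). □

Algorithm 1 minimizes $D$. In *sampling mode* it uses (6), and it calls Factor only at the start and when $\bar Y$ changes. In *direct mode* it uses $G=WW^T$ with $W=\mathrm{Factor}(Y)$, which also satisfies (7). Only the entries in $\Omega$ of the iterates are stored, and the entries of $WW^T$ are computed once per call of Factor.

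**Algorithm 1** DualSolve

> **Input:** $\lambda$, a matrix $U_0\in\mathcal S_1$ with $f(U_0)\le3\lambda$, and a mode.
> **Output:** An approximation of $Y_\lambda$.
> Let $p=\lambda/2$ in sampling mode and $p=1$ in direct mode.
> Let $\theta=\sqrt{\mu/(2\sigma p)}$, $\alpha=p\theta$ and $K=\lceil(2/\alpha)\log(24/\beta)\rceil$.
> Set $\bar Y=0$ and $V_0=\nabla f(U_0)$. Abort if $V_0$ is not admissible.
> **for** $k=1$ **to** $K$ **do**
>   Compute the estimate $G_k$ of $Z(Y_k)$ at $Y_k=\theta V_{k-1}+(1-\theta)\bar Y$.
>   Set $U_k=(U_{k-1}+\alpha G_k)/(1+\alpha)$ and $V_k=\nabla f(U_k)$.
>   With probability $p$, replace $\bar Y$ by $Y_k^+=\theta V_k+(1-\theta)\bar Y$.
>   Abort if $V_k$ is not admissible.
> **end for**
> **return** $\bar Y$

**Theorem 1.** *With probability at least $3/4$, Algorithm 1 returns a matrix $\bar Y$ with $\|\bar Y-Y_\lambda\|_F\le32\mu^3$.*

*Proof.* The matrix $V_0$ is admissible by (3). Admissible matrices form a convex set, so all subroutine inputs are admissible. In the analysis we replace the output of any failing subroutine call by a correct one. This changes the run with probability $O(K\zeta)\le1/100$. Note that $\alpha\le\theta\le1/2$ and $\alpha\theta=\mu/(2\sigma)$.

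Let $B_k=B(Y_\lambda,U_k)$. Expanding the definitions and using $B(V_k,U_k)=0$ gives the identity
$$\alpha\big[f^*(V_k)-f^*(Y_\lambda)-G_k\bullet(V_k-Y_\lambda)\big]=B_{k-1}-(1+\alpha)B_k-B(V_k,U_{k-1}). \tag{9}$$
Consider step $k$, with $\bar Y$ denoting the reference point at its start. Let $r=\|V_k-V_{k-1}\|_F$, let $E=G_k-Z(Y_k)$, and let $b$ be as in Lemma 2 with $Y=Y_k$. Let $\ell$ be the tangent of $h$ at $Y_k$, so that $\ell(\bar Y)=h(\bar Y)-b$. By (5) and $\ell(Y_\lambda)\le h(Y_\lambda)$,
$$\begin{aligned}h(Y_k^+)&\le\theta\ell(V_k)+(1-\theta)\ell(\bar Y)+\frac{\theta^2r^2}{2\mu}\\ &\le\theta\big[h(Y_\lambda)-Z(Y_k)\bullet(V_k-Y_\lambda)\big]+(1-\theta)\big(h(\bar Y)-b\big)+\frac{\theta r^2}{4\alpha}.\end{aligned}$$
We add $f^*(Y_k^+)\le\theta f^*(V_k)+(1-\theta)f^*(\bar Y)$, and then use (9) and $B(V_k,U_{k-1})\ge r^2/2$. This yields
$$\Delta(Y_k^+)\le(1-\theta)\big(\Delta(\bar Y)-b\big)+\frac\theta\alpha\big[B_{k-1}-(1+\alpha)B_k\big]-\frac{\theta r^2}{4\alpha}+\theta E\bullet(V_k-Y_\lambda).$$
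The last two terms sum to at most $\alpha\theta\|E\|_F^2+\theta E\bullet(V_{k-1}-Y_\lambda)$. We have $\|V_{k-1}-Y_\lambda\|_F\le20\sqrt\lambda\le29$. By (7), the conditional expectation of this sum is therefore at most $b/2+30\theta\beta$. The term $b/2$ is absorbed by $-(1-\theta)b$.

Let $\Psi_k=\Delta(\bar Y)+(1+\alpha)B_k\ge0$, where $\bar Y$ is now taken at the end of step $k$. Averaging over the update of $\bar Y$, and using $p\theta=\alpha$ and $1-\alpha\le1/(1+\alpha)$, we obtain
$$\mathbb E[\Psi_k\mid\text{past}]\le\frac{\Psi_{k-1}}{1+\alpha}+30\alpha\beta \tag{10}$$
for every executed step. By Lemma 1 we have $B_0\le f(U_0)+g_1(X_\lambda)\le5\lambda$, and so $\Psi_0\le12\lambda$.

By (10), the expected value of $\Psi$ at the last executed step is at most $12\lambda+30\alpha\beta K\le13\lambda$. If the algorithm aborts in step $k$, then $\|V_k-Y_\lambda\|_F>16\sqrt\lambda$, and $\Psi_k>128\lambda$ by (3). Hence it aborts with probability at most $13/128$.

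Iterating (10) also gives
$$\mathbb E[\Psi_K\mathbf 1_{\text{no abort}}]\le24(1+\alpha)^{-K}+45\beta\le50\beta .$$
So the probability of finishing with $\Psi_K>500\beta$ is at most $1/10$. Otherwise $\|\bar Y-Y_\lambda\|_F\le\sqrt{1000\beta}\le32\mu^3$ by Lemma 1(d). The three failure probabilities sum to less than $1/4$. □

**Corollary 1.** *Given a node for some $\lambda'\le2\lambda$, a node for $\lambda$ can be computed with probability at least $1-\mu^3$, using $O(\log(1/\mu))$ runs of Algorithm 1 and one call of Factor.*

*Proof.* The given node can serve as $U_0$, because $f(U_0)\le2\lambda+\eta+2\delta\le3\lambda$. Among independent runs, select an output $Y$ that is within Frobenius distance $64\mu^3$ of the outputs of more than half of the runs. By Hoeffding's inequality, except with probability $\mu^3/2$, more than half of the runs succeed. In that case such an output exists and satisfies $\|Y-Y_\lambda\|_F\le96\mu^3$. By (5), the matrix $W=\mathrm{Factor}(Y)$ satisfies $\|WW^T-X_\lambda\|_*\le96\mu^2+\zeta\le\delta$. □

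## 4 Computing with the matrix exponential

We give two implementations of the subroutines. The first is based on polynomials in $Y$.

**Lemma 3.** *Root can be implemented so that its setup and each product take time $\tilde O(N\lambda^{1/4}/\sqrt\varepsilon)$. Factor can be implemented in time $\tilde O(N/\lambda+n/\lambda^{7/5})$.*

*Proof.* We begin with Root. The matrix $M=M(Y)$ has norm at most $\kappa=20\sqrt\lambda/\mu$. With $\tilde O(\sqrt\kappa)$ products and probability $1-\zeta$, the Lanczos method [17] finds a number $a$ with $\lambda_{\max}(M)\le a\le\lambda_{\max}(M)+1$. There is an explicit polynomial of degree $\tilde O(\sqrt\kappa)$ that approximates $e^{-x}$ on $[0,\kappa+1]$ within $\zeta/(2\sqrt{n+1})$ [26, Theorem 4.1]. Let $\tilde A$ be its value at $(aI-M)/2$. The specification holds with $c=1/\|e^{(M-aI)/2}\|_F\le2$.

For Factor we use subspace iteration [13]. Fewer than $r=\lceil72^2/\lambda\rceil$ eigenvalues of $Y$ exceed $\lambda/4$ in modulus. If $r\ge n$, let $Q=I$. Otherwise let $Q$ be an orthonormal basis of the range of $Y^q\Gamma$, where $\Gamma$ is an $n\times r$ standard Gaussian matrix. Let $\Pi=QQ^T$, and let $\Pi_0$ be the spectral projector of $Y$ for the eigenvalues of modulus at least $\lambda/2$. We claim that some $q=\tilde O(1)$ gives
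$$\|(I-\Pi)\Pi_0\|\le\xi:=\mu^2\zeta .$$

For $r<n$, let $U$ contain the eigenvectors of the $r$ eigenvalues of largest modulus. Let $Yu=yu$ with $\|u\|=1$ and $|y|\ge\lambda/2$. The vector $y^{-q}Y^q\Gamma(U^T\Gamma)^{-1}U^Tu$ differs from $u$ by at most $2^{-q}\|\Gamma\|\,\|(U^T\Gamma)^{-1}\|$. With probability $1-\zeta$, both norms are bounded by a polynomial in $n/\zeta$. This proves the claim.

Write $Y_0=\Pi_0Y$. By the claim, $\Pi Y\Pi$ is within spectral distance $O(\xi)$ of $Y_0+Y'$, where
$$Y'=(I-\Pi_0)\Pi(Y-Y_0)\Pi(I-\Pi_0).$$
Both $Y'$ and $Y-Y_0$ act on the kernel of $\Pi_0$ and have norm at most $\lambda/2$. By (4), both $Z(Y_0+Y')$ and $Z(Y)$ are thus within nuclear distance $O(\xi)$ of $Z(Y_0)$. With (5) we get $\|Z(\Pi Y\Pi)-Z(Y)\|_*=O(\xi/\mu)$.

We return $W=QE/(1+\|E\|_F^2)^{1/2}$, where $E=\exp(-(Q^TYQ+\lambda I)/(2\mu))$ is computed to relative accuracy $\xi$ by scaling and squaring. By (4), $WW^T$ is within nuclear distance $O(\xi)$ of $Z(\Pi Y\Pi)$. The sparse products cost $\tilde O(Nr)$. The orthonormalization and the dense products cost $\tilde O(nr^{7/5})$, since the exponent of matrix multiplication is below $2.4$ [9]. □

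The second implementation moves all spectral computations to matrices whose size is only polylogarithmic in $n$.

**Lemma 4.** *Up to an additive term $\tilde O(\varepsilon^{-O(1)})$, Root can be implemented so that its setup and each product take time $O(N)$, and Factor can be implemented in time $O(N/\lambda)$.*

*Proof.* A CountSketch $S\in\mathbb R^{n\times m}$ has independent rows, each with one random sign in a uniformly random position [8]. For fixed matrices $E$ and $F$, an entrywise variance computation gives
$$\mathbb E\|ESS^TF-EF\|_F^2\le\frac2m\|E\|_F^2\|F\|_F^2 .$$
We take $m$ to be a sufficiently large fixed power of $\lceil1/\mu\rceil$. We write $E\approx F$ if $\|E-F\|_F\le\mu^{-O(1)}/\sqrt m$, with an exponent that does not depend on $m$.

This relation is preserved under multiplication by matrices of norm $\mu^{-O(1)}$. For symmetric matrices it is also preserved by scalar functions $\varphi$ with Lipschitz constant $\mu^{-O(1)}$. Indeed, expanding in the two eigenbases shows that $\|\varphi(E)-\varphi(F)\|_F\le\mathrm{Lip}(\varphi)\|E-F\|_F$.

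Draw independent CountSketches $S_1,S_2,S_3$, and put $R=S_1^TY$, $R_2=RS_2$ and $R_3=RS_3$. We have $\mathbb E\|R\|_F^2=\|Y\|_F^2$. Applying Markov's inequality to one sketch at a time shows that, with probability $1-\zeta$, we have $\|R\|_F\le\mu^{-O(1)}$ and
$$R^TR\approx Y^2,\qquad R_2R_2^T\approx RR^T,\qquad R_2(S_2^TYS_3)R_3^T\approx RYR^T .$$
Each matrix $S_i^TYS_j$ is computed in time $O(N+m^2)$.

Let $\chi(x)$ be $0$ for $x\le\lambda^2/16$, be $1$ for $x\ge\lambda^2/4$, and be linear in between. Let $\psi(x)=\chi(x)/\sqrt x$, read as $0$ where $\chi$ vanishes. With $E=\psi(R_2R_2^T)$, define
$$Q=YS_1E,\qquad H=\text{the symmetric part of }ER_2(S_2^TYS_3)R_3^TE .$$
We keep $Q$ in product form, so that $Q$ and $Q^T$ can be applied in time $O(N+m^2)$. Eigendecompositions of $m\times m$ matrices are computed in time $m^{O(1)}$, with errors covered by $\approx$.

We have $Q\approx Q_0:=R^T\psi(RR^T)$ and $H\approx H_0:=Q_0^TYQ_0$. The singular value decomposition of $R$ shows that $Q_0=PO$, where $P=\chi(R^TR)$ and $O$ is a partial isometry with $OO^TP=P$. Hence $H_0$ and $PYP$ have the same non-zero eigenvalues, and
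$$Q_0\,\varphi(H_0)\,Q_0^T=P\,\varphi(PYP)\,P\qquad\text{whenever }\varphi(0)=0 .$$
Moreover, $P\approx\chi(Y^2)$ and $PYP\approx Y':=Y\chi(Y^2)^2$. The matrix $Y'$ arises from $Y$ by shrinking eigenvalues inside $[-\lambda/2,\lambda/2]$. This has two consequences.

1. After padding with zeros and sorting, the spectra of $H$ and $Y'$ differ entrywise by at most $\mu^{-O(1)}/\sqrt m$, by Weyl's inequality. In particular, $H$ has $O(1/\lambda)$ eigenvalues below $-\lambda/2$.
2. We have $Q\varphi(H)Q^T\approx\varphi(Y)$ for every $O(1/\mu)$-Lipschitz function $\varphi$ that vanishes on $[-\lambda/2,\infty)$.

Let $\nu=\mathrm{Tr}\,e^{M(Y)}$ and $\tilde\nu=1+\sum_y e^{-(y+\lambda)/\mu}$, where $y$ runs over the eigenvalues of $H$ below $-\lambda/2$. By the first consequence and (4), $\tilde\nu/\nu=1+O(\mu^2\zeta)$. Define
$$\varphi(y)=\min\Big\{2,\ \tilde\nu^{-1/2}\max\big\{0,\ e^{-(y+\lambda)/(2\mu)}-e^{-\lambda/(4\mu)}\big\}\Big\}.$$
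The second consequence applies to both $\varphi$ and $\varphi^2$. The cap at $2$ is inactive on the spectrum of $Y$, so $\|\varphi(Y)-Z(Y)^{1/2}\|_F=O(\mu^2\zeta)$ by (4). Thus Root can return $\mathrm{diag}(Q\varphi(H)Q^T,\tilde\nu^{-1/2})$.

For Factor, let $W$ have the columns $\varphi(y)Qu$, one for each eigenpair $(y,u)$ of $H$ with $y<-\lambda/2$. If there are more of these than the first consequence allows, the sketch has failed and we return $0$. Otherwise $WW^T=Q\varphi^2(H)Q^T\approx\varphi(Y)^2$. Both sides have rank $O(1/\lambda)$, so they are also close in the nuclear norm. Furthermore, $\|\varphi(Y)^2-Z(Y)\|_*=O(\mu^2\zeta)$ by the Cauchy–Schwarz inequality. Dividing $W$ by $\max\{1,\|W\|_F\}$ meets the specification. □

## 5 Following the growing spectrahedron

The next lemma tells us when the segment between two nodes consists of good solutions.

**Lemma 5.** *Let $X_0,X_1$ be nodes for $\lambda_0>\lambda_1$, with traces $t_0,t_1$. Suppose that $(\lambda_0-\lambda_1)(t_1-t_0)\le\tau$, where $0<\tau\le\varepsilon$. For $s\in[0,1]$, let $X=(1-s)X_0+sX_1$ and $t=\mathrm{Tr}X$. Then*

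*(a) $f(X)\le(1-s)f(X_0)+sf(X_1)\le\max_i\omega_t(X_i)+\varepsilon/2$;*

*(b) $g_t(X)\le\varepsilon/2$ if $f$ is quadratic;*

*(c) $g_t(X)\le\varepsilon/2+2\sqrt{\tau+10\delta}$ in general.*

*Proof.* On $\mathcal S_1$, the function $g_t$ is $3$-Lipschitz in the Frobenius norm. Lemma 1(b) therefore gives, for all $t\in[0,1]$,
$$g_t(X_i)\le\eta+5\delta+\lambda_i(t-t_i)\le\varepsilon/4+\lambda_i(t-t_i). \tag{11}$$
At $t=\mathrm{Tr}X$ it follows that
$$\bar g:=(1-s)g_t(X_0)+s\,g_t(X_1)\le\varepsilon/4+s(1-s)(\lambda_0-\lambda_1)(t_1-t_0)\le\varepsilon/2 .$$
Since $f=\omega_t+g_t$ and $f$ is convex, this proves (a). If $f$ is quadratic, then $g_t$ is a maximum of convex quadratic functions. So it is convex, and (b) follows.

For (c), Lemma 1(c) implies
$$(\nabla f(X_1)-\nabla f(X_0))\bullet(X_1-X_0)\le\tau+10\delta .$$
The left side equals $B(\nabla f(X_0),X_1)+B(\nabla f(X_1),X_0)$. Each function $B(\nabla f(X_i),\cdot)$ is convex and vanishes at $X_i$, so it is at most $\tau+10\delta$ on the segment. By (3), $\|\nabla f(X)-\nabla f(X_i)\|_F\le\sqrt{2(\tau+10\delta)}$. For $X'\in\mathcal S_t$, write $X-X'=(1-s)(X_0-X')+s(X_1-X')$. The diameter bound then gives $\nabla f(X)\bullet(X-X')\le\bar g+2\sqrt{\tau+10\delta}$. □

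Algorithm 2 bisects until the lemma applies to all consecutive nodes.

**Algorithm 2** PolygonalPath

> **Input:** $f$, $\varepsilon$ and $\tau\in\{\varepsilon,\ \varepsilon^2/100\}$.
> **Output:** A piecewise linear path $X(t)\in\mathcal S_t$ for $t\in[0,1]$.
> Take $0$ as the node for $\lambda=2$.
> Compute nodes for $\lambda=1,\frac12,\frac14,\dots$, each from the preceding one, ending with the first $\lambda\le\varepsilon/4$.
> **while** consecutive nodes, for $\lambda_0>\lambda_1$, have $(\lambda_0-\lambda_1)(t_1-t_0)>\tau$ **do**
>   Compute a node for $(\lambda_0+\lambda_1)/2$ from the node for $\lambda_0$.
> **end while**
> Join the nodes to a polygon, in the order of decreasing $\lambda$.
> Let $X(t)$ be the last node if $t$ exceeds its trace, and otherwise the first point of the polygon with trace $t$.

The following theorem is our main result.

**Theorem 2.** *Assume (A1)–(A3) with $L=T=1$. With probability at least $1-\varepsilon$, Algorithm 2 with $\tau=\varepsilon$ returns a path with the following properties.*

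*(a) It has $O(1/\sqrt\varepsilon)$ linear pieces, and the factors of all its nodes together have $O(1/\varepsilon)$ columns.*

*(b) For every $t\in[0,1]$, one of the at most two nodes $X'$ that define $X(t)$ certifies*
$$f(X(t))-v(t)\le f(X(t))-\omega_t(X')\le\varepsilon .$$
*If $f$ is quadratic, then also $g_t(X(t))\le\varepsilon$.*

*The algorithm can be implemented to run in expected time*
$$\tilde O\Big(\min\Big\{\frac N{\varepsilon^{7/5}},\ \ \frac N\varepsilon+\varepsilon^{-O(1)}\Big\}\Big).$$
*With $\tau=\varepsilon^2/100$, the bound $g_t(X(t))\le\varepsilon$ holds for every $f$, and the bounds on size and time grow by a factor $O(1/\sqrt\varepsilon)$.*

*Proof.* We have $Y_2+2I\succeq I/2$, so $t_2\le ne^{-1/(2\mu)}\le\delta$ by (4). Hence $0$ is a node for $\lambda=2$. Every other node is computed from one whose penalty is at most twice as large, so Corollary 1 applies. Suppose for now that all these computations succeed.

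Part (b) follows from Lemma 5 on the edges of the polygon. Beyond the last node it follows from (11), since there $\lambda\le\varepsilon/4$. For $\tau=\varepsilon^2/100$ we use Lemma 5(c).

We next count the nodes in a dyadic range $[\Lambda,2\Lambda]$. An interval at bisection depth $i$ has length $\Lambda2^{-i}$. The computed traces are accurate to $\delta\le\tau/10$. So if the interval is bisected, then $t_\lambda$ changes across it by more than $\tau2^i/(2\Lambda)$. Since $t_\lambda$ is monotone with values in $[0,1]$, the range contains at most
$$2+\sum_{i\ge0}\min\Big\{2^i,\ \frac{2\Lambda}{\tau2^i}\Big\}=O\big(\sqrt{\Lambda/\tau}\big) \tag{12}$$
nodes. Summing over the dyadic $\Lambda\in(\varepsilon/8,1]$ gives $O(1/\sqrt\tau)$ nodes. Each edge of the polygon contributes at most one piece. The total number of columns is
$$\sum_\Lambda O\big(\sqrt{\Lambda/\tau}\big)\cdot O(1/\Lambda)=O\big(1/\sqrt{\tau\varepsilon}\big).$$
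This proves (a). The probability that some node computation fails is $O(\mu^3/\sqrt\tau)\le\varepsilon$. We stop the algorithm if no output can be selected in Corollary 1 or if (12) is exceeded, so failures do not affect the time bound.

It remains to bound the time, first for $\tau=\varepsilon$. In sampling mode, a node takes $\tilde O(1/\sqrt{\lambda\varepsilon})$ steps. In expectation, each step uses $\tilde O(1)$ products from Root and further time $\tilde O(N)$, and there are $\tilde O(\sqrt{\lambda/\varepsilon})$ calls of Factor. In direct mode, a node takes $\tilde O(1/\sqrt\varepsilon)$ steps, each with one call of Factor. After a call of Factor, evaluating $WW^T$ on $\Omega$ costs $O(N/\lambda)$.

With Lemma 4 and sampling mode, a node thus costs $\tilde O(N/\sqrt{\lambda\varepsilon}+\varepsilon^{-O(1)})$. By (12), each of the $O(\log(1/\varepsilon))$ dyadic ranges costs $\tilde O(N/\varepsilon+\varepsilon^{-O(1)})$.

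With Lemma 3, the range $[\Lambda,2\Lambda]$ costs
$$\tilde O\Big(\frac{N\Lambda^{1/4}}{\varepsilon^{3/2}}+\frac N{\Lambda^{2/5}\varepsilon}\Big)\ \text{ in sampling mode},\qquad \tilde O\Big(\frac N{\Lambda^{9/10}\varepsilon}\Big)\ \text{ in direct mode}.$$
We use sampling mode for $\Lambda\le\varepsilon^{2/5}$ and direct mode otherwise. Since $\Lambda>\varepsilon/8$, the cost is $\tilde O(N/\varepsilon^{7/5})$ in both cases. For $\tau=\varepsilon^2/100$, only the count (12) changes. □

*Remark 1.* In [11] a path is piecewise constant and must have a small gap $g_t$ everywhere. We have $g_{t'}(X)\le g_t(X)+\sqrt2\,(t'-t)$ for $t'\ge t$. Freezing $X(t)$ at the multiples of $\varepsilon$ therefore gives such a path, with gap at most $3\varepsilon$ and no further rank-one matrices. Under that definition, the exponent $5/2$ drops to $7/5$ for quadratic $f$ and to $19/10$ for general $f$. With the additive polynomial term, the exponents are $1$ and $3/2$.

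*Remark 2.* Fast matrix multiplication enters only through Lemma 3. With ordinary multiplication, Factor costs $\tilde O(N/\lambda+n/\lambda^2)$ there. Switching modes at $\Lambda=\varepsilon^{2/3}$ then gives the time bound $\tilde O(N/\varepsilon^{4/3}+n/\varepsilon^2)$.

Neither count in Theorem 2(a) can be improved. For the rank, the known example for a single solution suffices [15]. Let $n=\lfloor1/(4\varepsilon)\rfloor$ and $f(X)=\frac12\|X-I/n\|_F^2$. A matrix of rank $r$ has $f(X)\ge(n-r)/(2n^2)$, so error $\varepsilon$ at $t=1$ forces $r\ge n/2$. For the number of pieces we have the following counterpart of the lower bound in [12].

**Theorem 3.** *There is a quadratic instance with $n=2$ and $L=T=1$ on which every feasible piecewise linear path with primal error at most $\varepsilon$ has $\Omega(1/\sqrt\varepsilon)$ pieces.*

*Proof.* The linear map $X\mapsto z=(X_{11}-X_{22},2X_{12})$ sends $\mathcal S_t$ onto the disk of radius $t$. The function $f=\frac14(z_1-\frac12)^2+\frac18(z_2-\frac12)^2$ satisfies the assumptions.

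For $\kappa\in[1,2]$, its gradient with respect to $z$ at $z_\kappa=\frac12\big(\frac1{1+\kappa},\frac1{1+2\kappa}\big)$ is $-\kappa z_\kappa/2$. So $z_\kappa$ is optimal for $t=\|z_\kappa\|$. These values of $t$ fill an interval bounded away from zero. On it, the unit vector $u(t)=z_\kappa/t$ turns with speed bounded below. By convexity, a path $z(t)$ with error at most $\varepsilon$ satisfies $t-u(t)^Tz(t)=O(\varepsilon)$ on this interval.

Suppose that the path is affine on a subinterval $[a,b]$ with midpoint $c$. Then $c-u(c)^Tz(c)$ is the average of the non-negative numbers $a-u(c)^Tz(a)$ and $b-u(c)^Tz(b)$. Hence both $u(a)$ and $u(c)$ have inner product $1-O(\varepsilon)$ with $z(a)/a$, which lies in the unit disk. It follows that $\|u(a)-u(c)\|=O(\sqrt\varepsilon)$, and so $b-a=O(\sqrt\varepsilon)$. □

## 6 Applications

### 6.1 Nuclear norm regularization

A rectangular matrix has nuclear norm at most $t/2$ exactly when it is the off-diagonal block of a matrix in $\mathcal S_t$; see [11, Section 5.1]. Theorem 2 thus covers nuclear norm constrained problems for every convex entrywise loss that has a Lipschitz derivative and attains its minimum. Examples are the Huber loss and the smoothed hinge loss. Splitting the rows of a factor $W$ into two blocks gives a factorization of the rectangular solution.

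The same nodes also approximate the penalized path. For any penalty $\gamma\ge0$, the function $f(X)+\gamma\,\mathrm{Tr}X$ has a minimizer over $X\succeq0$ with some trace $t\le1$. By Lemma 5(a), or by (11) beyond the last node, a weighted average of the penalized values of the nodes that define $X(t)$ is at most $v(t)+\gamma t+\varepsilon$. So one of these nodes is $\varepsilon$-optimal for the penalty $\gamma$.

### 6.2 Matrix completion

For Problem (1) with an $n_1\times n_2$ matrix, the lifted function is quadratic, with $L\le1$ and $N=O(|\Omega_0|+n_1+n_2)$. For $T$ we can take any upper bound on twice the nuclear norm of an exact completion. Let $\kappa=T^2/\varepsilon\ge2$. Theorem 2 gives solutions with duality gap at most $\varepsilon$ for all $t\in[0,T]$. They are built from $O(\kappa)$ rank-one matrices in total and are computed in expected time $\tilde O(\min\{N\kappa^{7/5},\,N\kappa+\kappa^{O(1)}\})$. The corresponding bounds from [11] are $O(\kappa^2)$ and $\tilde O(N\kappa^{5/2})$.

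## 7 Conclusion

In the worst case, the whole solution path over the growing spectrahedron needs only a constant factor more rank-one matrices than a single solution. On large inputs it can be computed in time $\tilde O(N/\varepsilon)$. The additive polynomial in that bound has a large degree, which we have not optimized, whereas the bound $\tilde O(N/\varepsilon^{7/5})$ holds for all input sizes. Our lower bounds concern the size of the path and not the running time. Whether time $\tilde O(N/\varepsilon)$ is possible without an additive term remains open.
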